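# Complexity of Optimization over Weakly Efficient and Efficient Sets for CES and Cobb–Douglas Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of a polyhedral concave, increasing, homogeneous profit over the solutions of a vector-maximization problem. The $k$ criteria are symmetric CES functions, with a fixed rational exponent $0<\beta<1$, of separate blocks of $n$ variables. The linear resource constraints and the profit have nonnegative integer data bounded by $W$. We approximate the optimal value within a factor $1+\varepsilon$ in time $(nW/\varepsilon)^{O(k^2)}$ over the weakly efficient set, and $(nW/\varepsilon)^{2^{O(k)}}$ over the efficient set, times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ must be quadratic in $k$ in the first case and exponential in $k$ in the second, even for bounded $W$. The results for the weakly efficient set also hold for symmetric Cobb–Douglas criteria ($\beta=0$). For that set, unless P = NP, two Cobb–Douglas criteria form the only case with $k\ge2$ and $0\le\beta\le1$ that has a fully polynomial approximation scheme.

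**Keywords** Conjugate duality · Vector-optimization · Weakly efficient set · Efficient set · Approximation scheme

**Mathematics Subject Classification (2020)** 90C29 · 90C26 · 90C60

## 1 Introduction

Optimization over the efficient set was introduced by Philip [7]; see [15] for a survey. Thach, Konno and Yokota [10] used duality to exploit the fact that the number of criteria is usually small. Later, in [11, 12], the quasiconjugate
$$f^*(p)=\frac1{\sup\{f(x):p^Tx\le1,\ x\ge0\}}$$
led to a symmetric duality with zero gap for the problem
$$f_i(x^i)\to\max\quad(i=1,\dots,k),\qquad x=(x^1,\dots,x^k)\in X\subset\mathbb R^n_+.\tag{1}$$
With this duality, Thang [12] converted the maximization of a concave profit $q$ over the weakly efficient set $X_{WE}$ of (1) into a monotonic optimization problem. His examples of criteria include the Cobb–Douglas, constant elasticity of substitution (CES) and Leontief functions.

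This reformulation does not say how much work the problem requires. In the space of criterion values, the frontier can be approximated by about $\varepsilon^{-(k-1)}$ points [6], which suggests an exponent linear in $k$. However, $q$ depends on the activities $x$, and a point with almost efficient criterion values can be far from every efficient point. For linear data, a single parameter already produces NP-hard problems [2, 9]. For smooth, strongly convex, unconstrained criteria, Roy, So and Ma [8] compute approximate stationary points of $q$ on the Pareto set. We know of no earlier matching bounds for the global problem with the nonlinear production functions of [12].

We obtain such bounds when $X$ is given by linear resource constraints and every criterion is the mean
$$M_\beta(x)=\Big(\frac1d\sum_{j=1}^dx_j^\beta\Big)^{1/\beta}\quad(0<\beta\le1),\qquad M_0(x)=\prod_{j=1}^dx_j^{1/d}$$
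of its block, where $d$ is the size of the block. The exponent $\beta$ is a fixed rational number, $q$ is a minimum of linear forms, and all other data are nonnegative integers at most $W$. Factors polynomial in the input length are omitted from the following summary.

1. For $0\le\beta<1$, the maximum of $q$ over $X_{WE}$ can be approximated within $1+\varepsilon$ in time $(nW/\varepsilon)^{O(k^2)}$.
2. For $0<\beta<1$, its supremum over the efficient set $X_E$ can be approximated in time $(nW/\varepsilon)^{2^{O(k)}}$.
3. Under the Exponential Time Hypothesis (ETH), for $k\ge3$ these two tasks require time $\varepsilon^{-\Omega(k^2)}$ and $\varepsilon^{-\Omega(2^k)}$, respectively. This holds even if $W\le2^{13}$ and $q$ is a single coordinate.
4. Over $X_{WE}$, there is a fully polynomial scheme for $k=2$, $\beta=0$. In every other case with $k\ge2$ and $0\le\beta\le1$, approximation within any constant factor is NP-hard when $W$ is unrestricted.

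Thus a fixed number of CES criteria with $0<\beta<1$ makes both problems tractable for data of moderate size. Under ETH, however, the dimension of the frontier does not give the exponent, and the two problems have very different costs.

The upper bounds come from approximation theorems that apply to wider classes of criteria. Two ingredients of the lower bounds have precedents. Many bits are read from one parameter by an expanding piecewise linear map in [9], and circuits are simulated by nonnegative linear constraints in [14]. The additional ingredient here is an amplifier, in which each further criterion can turn a displacement $\delta$ into one of order $\sqrt\delta$.

Section 2 derives the basic inequalities from the duality relation. Sections 3 and 4 approximate the weakly efficient set and the efficient set. Section 5 gives the algorithms, and Section 6 the lower bounds.

## 2 The Duality Relation and Budget Shares

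We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Distances and $\varepsilon$-density refer to the latter. Throughout,
$$X=\{x\in\mathbb R^n_+:Ax\le b\},$$
where $b>0$ and $A\ge0$ has no zero row or column. In Sections 2–4 we scale the variables so that $X\subset[0,1]^n$. Put
$$\kappa=\max_\rho\frac{\sum_jA_{\rho j}}{\min\{A_{\rho j}:A_{\rho j}>0\}}\ \ge1.$$

A point of $X$ is *weakly efficient* if no feasible point is strictly better in all criteria. It is *efficient* if no feasible point is at least as good in all criteria and better in one.

In this section and the next, each $f_i$ is continuous, concave, increasing, positively homogeneous, and positive on the open orthant. This is the class used in [12, Section 5], since a positive, homogeneous, quasiconcave function is concave.

Let $P=\{p\ge0:p^Tx\le1\ \forall x\in X\}$. By [12, Theorems 7 and 9], for each $x\in X_{WE}$ there is $p\in P$ such that the numbers $w_i=f_i^*(p^i)\ge0$ satisfy
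$$\sum_iw_if_i(z^i)\le1=\sum_iw_if_i(x^i)\qquad\forall z\in X.\tag{2}$$
Only the existence of $w$ is needed below, and this also follows directly from the separation theorem. We call $\lambda_i=w_if_i(x^i)$ the *budget shares* of $x$. They sum to one.

For $\nu\in\mathbb R^k_+\setminus\{0\}$, consider Eisenberg's program [3]:
$$\Phi_\nu(x)=\sum_{i:\nu_i>0}\nu_i\log f_i(x^i),\qquad Z(\nu)=\operatorname*{argmax}_X\Phi_\nu .$$

**Lemma 1** *The set $X_{WE}$ is the union of the sets $Z(\nu)$. If $x\in Z(\nu)$, then*
$$\sum_{i:\nu_i>0}\nu_i\frac{f_i(z^i)}{f_i(x^i)}\le\sum_i\nu_i\qquad\forall z\in X.\tag{3}$$

*Proof* The maximum of $\Phi_\nu$ is finite because $X$ contains a positive point. Hence $Z(\nu)\subset X_{WE}$. If $x\in X_{WE}$ has shares $\lambda$, then (2) and $\log r\le r-1$ give $x\in Z(\lambda)$. For $x\in Z(\nu)$ and $0\le t<1$, concavity gives
$$\sum_{i:\nu_i>0}\nu_i\log\big((1-t)f_i(x^i)+tf_i(z^i)\big)\le\Phi_\nu(x).$$
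Differentiation at $t=0$ yields (3). □

For a set $J$ of blocks, $x^J$ denotes the corresponding part of $x$. The *fiber* over $x^J$ is the set of points of $X$ having this part.

**Lemma 2** *Let $x,z\in X$ and $\|x^J-z^J\|\le d$. Then the fiber over $z^J$ contains a point within $\kappa d$ of $x$.*

*Proof* Complete $z^J$ by the coordinates $\max\{x_j-\kappa d,0\}$, and consider a row of $A$. If all the new coordinates in its support vanish, the row holds because $z\in X$ and $A\ge0$. Otherwise one of them has decreased by $\kappa d$. By the definition of $\kappa$, this compensates for the change from $x^J$ to $z^J$. □

We also use an elementary growth inequality. Suppose that $z$ maximizes $g$ over a convex set with finite value, that $g-h$ is concave, and that $h$ is differentiable at $z$. Comparing $z$ with $z+t(x-z)$ and letting $t\downarrow0$ gives
$$g(z)-g(x)\ge h(z)+\nabla h(z)^T(x-z)-h(x).\tag{4}$$
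For $h(x)=-\frac\mu2|x^J|^2$, the right side is $\frac\mu2|x^J-z^J|^2$. A function $g$ is *$\mu$-strongly concave* if $g+\frac\mu2|\cdot|^2$ is concave. We always take $0<\mu\le1$.

*Example 1* Let $0\le\beta<1$, $d\le n$ and $\Sigma=\sum_{j=1}^dx_j^\beta$. On $(0,1]^d$,
$$-v^T\nabla^2\log M_\beta(x)\,v=\frac{1-\beta}\Sigma\sum_jx_j^{\beta-2}v_j^2+\frac\beta{\Sigma^2}\Big(\sum_jx_j^{\beta-1}v_j\Big)^2\ge\frac{1-\beta}n|v|^2 .$$
So $\log M_\beta$ is strongly concave on the unit cube with $\mu=(1-\beta)/n$.

## 3 Approximation of the Weakly Efficient Set

Suppose that every $\log f_i$ is strongly concave. Then all points of $Z(\nu)$ agree in the blocks with $\nu_i>0$. Thus $Z(\nu)$ is a fiber, and in particular a polytope.

**Theorem 1** *Let every $\log f_i$ be $\mu$-strongly concave on the unit cube. Let $0<\varepsilon\le1$, and let $Q\ge2k\kappa^2/(\mu\varepsilon^2)$ be an integer. Then the union of the polytopes*
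$$Z(\nu),\qquad\nu\in\{0,1,\dots,Q^{k+1}\}^k\setminus\{0\},$$
*is an $\varepsilon$-dense subset of $X_{WE}$.*

*Proof* Let $x\in Z(\lambda)$ with $\sum\lambda_i=1$. One of the intervals $[Q^{-l},Q^{1-l})$, $l=1,\dots,k+1$, contains no $\lambda_i$. For this $l$, put $\nu_i=\lfloor Q^l\lambda_i\rfloor$ and $J=\{i:\nu_i>0\}$. Then $J\ne\emptyset$ because $Q\ge k$, and $\nu_i\ge Q$ for $i\in J$.

Take $z\in Z(\nu)$ and put $r_i=f_i(z^i)/f_i(x^i)$ for $i\in J$. By (4), and by (3) applied to $\lambda$,
$$\frac{\mu Q}2|x^J-z^J|^2\le\Phi_\nu(z)-\Phi_\nu(x)\le\sum_{i\in J}\nu_i(r_i-1)\le Q^l-\sum_i\nu_i\le k.$$
Hence $\|x^J-z^J\|\le\varepsilon/\kappa$. Lemma 2 gives a point of $Z(\nu)$ within $\varepsilon$ of $x$. □

For two criteria with a Cobb–Douglas factor, the shares give a Lipschitz parametrization in logarithmic coordinates. Its constant does not depend on $X$. Logarithms of vectors are taken coordinatewise.

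**Theorem 2** *Let $k=2$, and let $\log f_i(x^i)-\mu\sum_j\log x^i_j$ be concave on the open orthant for $i=1,2$. For $t>0$, the set $Z(t,1)$ is a single positive point $x(t)$, and*
$$|\log x(t)-\log x(s)|\le\mu^{-1/2}\,|\log t-\log s|.\tag{5}$$
*Moreover, $x(t)$ is within $\kappa\sqrt{2t/\mu}$ of $Z(0,1)$ and within $\kappa\sqrt{2/(t\mu)}$ of $Z(1,0)$.*

*Proof* The hypothesis implies that $f_i$ vanishes on the boundary of the orthant and that $\log f_i$ is $\mu$-strongly concave on the cube. So $x(t)$ is unique and positive.

By symmetry and the triangle inequality, it suffices to prove (5) for $s<t\le1$. Put $x=x(s)$, $z=x(t)$ and $r_i=f_i(z^i)/f_i(x^i)$. Apply (4) to $\Phi_{(s,1)}$ and to $\Phi_{(t,1)}$, with $h=\mu s\sum_{j=1}^n\log x_j$, and add the results:
$$(t-s)\log r_1\ge\mu s\sum_j\Big(\frac{z_j}{x_j}+\frac{x_j}{z_j}-2\Big)\ge\mu s\,|\log z-\log x|^2 .$$
By (3), $sr_1+r_2\le s+1$ and $t/r_1+1/r_2\le t+1$. Since $r_2+1/r_2\ge2$, their sum gives $s(r_1-1)\le t(r_1-1)/r_1$. Hence $r_1\le t/s$, and
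$$\mu\,|\log z-\log x|^2\le(t/s-1)\log(t/s).$$
Applying this to finer and finer geometric subdivisions of $[s,t]$ proves (5).

Finally, let $z\in Z(0,1)$. By (3), $f_2(z^2)/f_2(x^2(t))\le1+t$, so (4) gives $\frac\mu2|x^2(t)-z^2|^2\le t$. Lemma 2 gives the distance to $Z(0,1)$. The other bound is symmetric. □

## 4 Approximation of the Efficient Set

In Theorem 1, very small shares were replaced by zero. This preserves weak efficiency but can destroy efficiency. We now raise very small ratios of weights instead. In this section the criteria are denoted by $F_i$ and need not be homogeneous.

**Theorem 3** *Let $0<\beta\le1$. Suppose that, on the unit cube, each $F_i$ is $\mu$-strongly concave and satisfies*
$$|F_i(x^i)-F_i(z^i)|\le\|x^i-z^i\|^\beta.$$
*For $w>0$, let $x(w)$ be the maximizer of $\sum_iw_iF_i(x^i)$ over $X$. Then the points $x(w)$ form a dense subset of $X_E$.*

*Moreover, let $0<\varepsilon\le1$, let $Q\ge8k\kappa/(\mu\varepsilon)$ be an integer, and put $c=\lceil2/\beta\rceil$ and $E=4(1+c)^{k-1}$. Then the points $x(w)$ with $w\in\{1,\dots,Q^E\}^k$ are $\varepsilon$-dense in $X_E$.*

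*Proof* Each $x(w)$ is efficient. The Arrow–Barankin–Blackwell theorem [1] states that every maximal point of a compact convex subset of $\mathbb R^k$ is a limit of maximizers of strictly positive linear forms. Apply it to $F(X)-\mathbb R^k_+$, truncated from below. For $x\in X_E$, it gives weights $w^j>0$ with $F(x(w^j))\to F(x)$. Any limit point $z$ of $x(w^j)$ equals $x$, since otherwise $(x+z)/2$ would dominate $x$. This proves density.

Now let $w>0$, and number the blocks so that $w_1\ge\dots\ge w_k$. Suppose that, for some $i<k$ and $e\ge0$,
$$w_k/w_{i+1}\ge Q^{-e},\qquad w_{i+1}/w_i<\eta:=Q^{-c(e+4)}.$$
Obtain $w'$ by multiplying $w_{i+1},\dots,w_k$ by a common factor so that $w'_{i+1}/w_i=\eta$. We claim that $x=x(w)$ and $x'=x(w')$ satisfy
$$\|x-x'\|\le2/Q.\tag{6}$$

Let $J=\{1,\dots,i\}$, and let $z$ maximize $\sum_{l\in J}w_lF_l$ over $X$. Each $F_l$ has oscillation at most one. So both $x$ and $x'$ come within $k\eta w_i$ of this maximum. By (4), both $x^J$ and $x'^J$ are within $\sqrt{2k\eta/\mu}$ of $z^J$. Put $d=2\sqrt{2k\eta/\mu}$. Then $\|x^J-x'^J\|\le d$ and $\kappa d\le Q\sqrt\eta$. Consequently,
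$$\kappa d\le(\kappa d)^\beta\le Q^{-e-3}.$$

The points $x$ and $x'$ maximize the same function $H=\sum_{l>i}(w_l/w_{i+1})F_l$ on their respective fibers. By Lemma 2, there is a point $v$ in the fiber over $x^J$ within $\kappa d$ of $x'$. Likewise, there is $v'$ in the fiber over $x'^J$ within $\kappa d$ of $x$. Hence
$$H(v)\ge H(x')-k(\kappa d)^\beta\ge H(v')-k(\kappa d)^\beta\ge H(x)-2k(\kappa d)^\beta .$$
On a fiber, $H$ is $\mu Q^{-e}$-strongly concave. Thus (4) gives $|v-x|^2\le(4k/\mu)Q^{-3}\le Q^{-2}$, and (6) follows.

Process $i=k-1,\dots,1$ in this order, starting with $e=0$. At each step, raise $w_{i+1}/w_i$ to $\eta$ if it is smaller, and then replace $e$ by $e+c(e+4)$. This multiplies $e+4$ by $1+c$ and maintains the first hypothesis of the claim. At the end, $w_k/w_1\ge Q^{4-E}$.

Scale the weights so that $w_1=Q^E$. All weights are then at least $Q^4$. Rounding them up to integers changes the objective by a function of oscillation at most $k$. By (4), the maximizer moves by at most $\sqrt{2k/(\mu Q^4)}\le1/Q$. The total displacement is at most $2k/Q<\varepsilon$, and density completes the proof. □

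For $0<\beta<1$, the criterion $M_\beta(x^i)$ is a strictly increasing function of $F_i=\frac1n\sum_j(x^i_j)^\beta$. These $F_i$ satisfy the hypotheses of Theorem 3 with $\mu=\beta(1-\beta)/n$.

## 5 Optimization over the Weakly Efficient and Efficient Sets

Fix a rational $\beta\in[0,1]$. An *instance* consists of a partition of the variables into $k\ge2$ blocks, each with criterion $M_\beta$, integer data $A,b$ as in Section 2, and a profit
$$q(x)=\min_lc_l^Tx,\qquad c_l\in\mathbb Z_+^n\setminus\{0\}.$$
Let $W$ be the largest entry of $A$, $b$ and the $c_l$, and let $S$ be the binary length of the instance. Put
$$q_{WE}=\max_{X_{WE}}q,\qquad q_E=\sup_{X_E}q .$$
To *approximate* a value $q^*$ within a factor $\alpha$ is to compute a number $v$ with $v\le q^*\le\alpha v$.

From now on, $\varphi(t)=t^\beta/\beta$ if $\beta>0$, and $\varphi(t)=\log t$ if $\beta=0$. In both cases $\varphi'(t)=t^{\beta-1}$.

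**Lemma 3** *If $\beta<1$, then $q_{WE}\ge q_E\ge q_0:=(nW^2)^{-1/(1-\beta)}$. If $\beta=0$, then $\frac1n\max_Xq$ approximates $q_{WE}$ within the factor $n$.*

*Proof* The maximizer $x$ of $\sum_j\varphi(x_j)$ over $X$ is positive and efficient. For all $z\in X$ it satisfies
$$\sum_jx_j^{\beta-1}z_j\le\sum_jx_j^\beta .$$
The set $X$ lies in $[0,W]^n$ and contains each unit vector divided by $W$. Therefore $x_j^{\beta-1}\le nW^2$ for all $j$, and $q(x)\ge q_0$. If $\beta=0$, the same inequality gives $z\le nx$ for all $z\in X$. □

**Theorem 4** *Let $0\le\beta<1$ and $0<\varepsilon<1$. Approximation within the factor $1+\varepsilon$ is possible*

*(a) for $q_{WE}$, in time $(nW/\varepsilon)^{O(k^2)}S^{O(1)}$;*

*(b) for $q_E$, if $\beta>0$, in time $(nW/\varepsilon)^{2^{O(k)}}S^{O(1)}$;*

*(c) for $q_{WE}$, if $\beta=0$ and $k=2$, in time $(S/\varepsilon)^{O(1)}$.*

*The implied constants depend only on $\beta$.*

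*Proof* Divide the variables by $W$. Then $X\subset[0,1]^n$, $\kappa\le nW$, and $q$ has Lipschitz constant at most $nW^2$. Put $\varepsilon'=\varepsilon q_0/(8nW^2)$. By Lemma 3, moving a point by $\varepsilon'$ changes $q$ by at most $\varepsilon/8$ times the optimal value.

For (a), maximize $q$ over each polytope of Theorem 1, applied with $\varepsilon'$. For (b), evaluate $q$ at each point of Theorem 3, applied with $\varepsilon'$. In both cases $Q$ is polynomial in $nW/\varepsilon$.

For (c), apply Theorem 2 with $\mu=1/n$, and put $\tau=\mu\varepsilon'^2/(2\kappa^2)$. Use $Z(1,0)$, $Z(0,1)$, and the points $x(t)$ on a geometric grid of ratio $1+\varepsilon/(8n)$ covering $[\tau,1/\tau]$. The grid has $O(n\varepsilon^{-1}\log(nW/\varepsilon))$ points. If $t\in[\tau,1/\tau]$, then (5) gives a grid point that is at least $e^{-\varepsilon/8}x(t)$ in every coordinate. Its profit is at least $e^{-\varepsilon/8}q(x(t))$. For all other $t$, the point $x(t)$ is within $\varepsilon'$ of one of the two polytopes.

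In each case the best candidate has at least $1-\varepsilon/8$ times the optimal value. It remains to account for finite precision. Each candidate is defined by maximizing an explicit concave function over $X$. Restrict the coordinates to be at least an exponentially small positive number. Mixing with a positive feasible point shows that this causes an exponentially small loss, and the restricted objective has an exponentially bounded Lipschitz constant.

The ellipsoid method [4] and (4) now give a rational feasible point whose blocks of positive weight are correct to $p$ binary digits. The time is polynomial in $p$, $S$ and the length of the weights. Maximizing $q$ over the fiber of this point is a linear program. By Lemma 2, the computed and exact fibers are within Hausdorff distance $\kappa2^{-p}$. Take $\kappa2^{-p}\le\varepsilon'$, and return the best computed value divided by $1+\varepsilon/8$. □

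The proof also produces a nearly optimal rational point of $X$. Its distance from $X_{WE}$, or from $X_E$ in case (b), can be made at most $2^{-p}$ at the cost of a further factor polynomial in $p$.

*Remark 1* Leontief criteria $f_i(x^i)=\min_jx^i_j$ are easy for every $k$. Let $B_{\rho i}$ be the sum of row $\rho$ of $A$ over block $i$. The attainable outcomes are the vectors $y\ge0$ with $By\le b$. Hence $x\in X$ is weakly efficient exactly when $\sum_iB_{\rho i}f_i(x^i)\ge b_\rho$ for some $\rho$. One linear program per row therefore computes $q_{WE}$.

## 6 Lower Bounds

Write $U_i=\sum\varphi(x_j)$, with the sum taken over block $i$. Every weakly efficient point maximizes
$$\sum_{i:w_i>0}w_iU_i\tag{7}$$
over $X$ for some $w\ge0$, $w\ne0$. This follows from the separation theorem if $\beta>0$, and from Lemma 1 if $\beta=0$.

By a *formula* we mean a conjunction of clauses in $N$ Boolean variables, with at most three literals per clause and at most three occurrences of each variable. We assume that some assignment falsifies it. Satisfiability of such formulas is NP-hard [13]. ETH asserts that 3-SAT requires time exponential in the number of variables. By the sparsification lemma [5] and the usual copying of variables, ETH gives a constant $c_0>0$ such that satisfiability of our formulas cannot be decided in time $O(2^{c_0N})$.

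### 6.1 A circuit inside one criterion

Given a formula and an integer $r\ge1$, put $B=\lceil N/r\rceil$ and $D=2B+6$. We build a circuit with input $y\in[0,1]^r$. Each gate $j$ has a depth $d_j$ and a value $\xi_j\in[-1,1]$. A gate of depth one has value $-1$ or $1-2y_a$. Every other gate has the form
$$\xi_j=-\max_\rho\sum_hm_{\rho h}\xi_h,\tag{8}$$
where the $m_{\rho h}$ are nonnegative integers and $h$ runs over gates of smaller depth. An empty sum is allowed.

For $a=1,\dots,r$ and second indices from $0$ to $B$, define
$$\bar t_{a,0}=1-2y_a,\qquad t_{a,l}=-\bar t_{a,l},\qquad\bar t_{a,l+1}=-\max\{4t_{a,l}+3e,\ 4\bar t_{a,l}+3e,\ e\}.$$
Here $e$ is a gate of value $-1$, used for that step only. The gates $\bar t_{a,l}$ and $t_{a,l}$ have depths $2l+1$ and $2l+2$, and
$$t_{a,l+1}=\max\{4|t_{a,l}|-3,-1\}.$$

Assign the Boolean variables to distinct pairs $(a,l)$ with $l\ge1$. Represent a variable by $t_{a,l}$ and its negation by $\bar t_{a,l}$. At depth $2B+3$, each clause has a gate equal to minus the maximum of its literals. At depth $2B+4$, a gate $g$ equals minus the maximum of the clause gates.

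Put $G(y)=\max\{g,0\}$. Add a gate of value $-G$ at depth $D-1$. Finally, add two *output gates* of depth $D$. One is the negation of the last gate and has value $G$. The other is computed from $g$ and has value $-G$.

By inserting an even number of negations into each long connection, we arrange that (8) involves only depths $d_j-1$ and $d_j-2$. The circuit has polynomial size. The coefficients in any one sum in (8) add up to at most 7. The coefficients with which any one gate is used add up to at most 8.

**Lemma 4** *If the formula is unsatisfiable, then $G=0$ on $[0,1]^r$. If it is satisfiable, then $G$ takes every value in $[0,\frac12]$ on $[0,\frac14]^r$.*

*Proof* If $G(y)>0$, the signs of the $t_{a,l}$ give a satisfying assignment. Conversely, prescribe signs $\sigma_{a,1},\dots,\sigma_{a,B}$ and put $\sigma_{a,0}=-1$. Set $t_{a,B}=\sigma_{a,B}$ and, going backwards, $t_{a,l}=\sigma_{a,l}(3+t_{a,l+1})/4$. This realizes the signs with all $|t_{a,l}|\ge\frac12$ and with $y\in[0,\frac14]^r$. A satisfying assignment gives $G\ge\frac12$, and a falsifying one gives $G=0$. Since $G$ is continuous, it takes all intermediate values. □

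Introduce a variable $x_j$ for each gate, and put all these variables in block 0. Each $y_a$ forms an *input block* of its own, with $y_a\le1$. A gate of depth one receives the row
$$x_j\le\tfrac{63}{64}\qquad\text{or}\qquad x_j+\tfrac1{32}y_a\le\tfrac{65}{64},$$
according to its type. A gate (8) receives, for each $\rho$, the row
$$x_j+\sum_hm_{\rho h}64^{d_h-d_j}(x_h-1)\le1.$$
We call $j$ the *head* of these rows. After moving constants to the right and multiplying by $64^2$, all data are nonnegative integers at most $2^{13}$.

Denote the variables of the output gates of values $\pm G$ by $u_0^\pm$. The other gates are *internal*. Below we add variables, blocks and rows, but no added row contains the variable of an internal gate.

**Lemma 5** *In every such extension the following hold.*

*(a) Suppose that $U_0$ is finite at $x\in X$ and cannot be increased by changing gate variables alone. Then $x_j=1+64^{-d_j}\xi_j$ for each internal gate. In particular, the rows headed by the outputs reduce to*
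$$u_0^\pm\le1\pm64^{-D}G(y).\tag{9}$$

*(b) Give positive weights to all blocks other than the inputs. If $x$ maximizes (7) with $y$ held fixed, and the maximum is finite, then $x$ is efficient.*

*Proof* (a) Every gate variable is at most 2. If a row belonging to (8) is tight, its head variable is therefore at least $\frac12$.

Suppose that all rows headed by an internal gate $h$ are slack. Increase $x_h$ at unit rate. For each tight row containing $x_h$, decrease the head variable at a rate equal to the coefficient of $x_h$. For a short time this is feasible. The gain in $U_0$ has rate at least $\varphi'(2)\ge\frac12$. The loss has rate at most $\frac8{64}\varphi'(\frac12)\le\frac14$. This is a contradiction. Thus every internal gate heads a tight row, and induction on depth gives the asserted values.

(b) Let $x'$, with input $y'$, be at least as good as $x$ in every criterion. Then $y'\ge y$. Replacing $y'$ by $y$ gives another maximizer, and all its non-input criteria equal those of $x$. By (a), its rows $x_j+y_a/32\le65/64$ are tight. As $x'$ is feasible, $y'=y$. □

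### 6.2 The exponent of the accuracy

Together with Theorem 4, the next theorem is our main result.

**Theorem 5** *Assume ETH, and fix a rational $\beta\in[0,1)$. There is $c>0$, depending only on $\beta$, such that for every fixed $k\ge3$:*

*(a) no algorithm approximates $q_{WE}$ within $1+\varepsilon$ in time $\varepsilon^{-ck^2}S^{O(1)}$;*

*(b) if $\beta>0$, no algorithm approximates $q_E$ within $1+\varepsilon$ in time $\varepsilon^{-c2^k}S^{O(1)}$.*

*This remains true if $W\le2^{13}$, $q$ is a single coordinate, and the degree of the polynomial in $S$ depends on $k$.*

*Proof* We use $r\ge1$ input blocks and blocks $0,1,\dots,s$, where $s\ge1$ and $k=r+s+1$.

**Step 1: the amplifier.** Let $\delta_0<\delta_1<\dots<\delta_s$ be integer powers of two with
$$\delta_0\le\tfrac12\,64^{-D},\qquad8\delta_i^2\le\delta_{i-1}\quad(1\le i\le s).\tag{10}$$
In particular, all $\delta_i\le\frac18$. Put $\Delta_l=2^l\delta_0$ for $0\le l\le L$, where $\Delta_L=\delta_s$. For $l\ge1$, introduce variables $u_l^+,u_l^-$, and place them in block $i$ when $\delta_{i-1}<\Delta_l\le\delta_i$. Add the rows
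$$u_l^++u_l^-\le2\quad(0\le l\le L),\qquad u_l^\pm+2u_{l-1}^\mp\le3\quad(1\le l\le L).\tag{11}$$
The profit is $q=u_L^+$.

For part (a) only, we also add, for $i=1,\dots,s$, a variable $v_i$ to block $i-1$ and a variable $v_i'$ to block $i$. They come with the rows
$$v_i+v_i'\le1,\qquad u_L^\pm+v_i\le2,\qquad u_L^\pm+y_a\le2\quad(1\le a\le r).\tag{12}$$

**Step 2: the parameters.** For (b), take $r=1$, $s=k-2$, and
$$\ell=\lceil6D/2^s\rceil,\qquad\delta_i=2^{-3-\ell2^{s-i}}.$$
Then (10) holds, and $\log_2(1/\delta_s)=O(1+N/2^k)$.

For (a), take $r=\lceil(k-1)/2\rceil$, $s=\lfloor(k-1)/2\rfloor$, and
$$\ell=\lceil6D/s\rceil,\qquad\delta_s=2^{-\lceil(2\ell+2)/(1-\beta)\rceil},\qquad\delta_i=2^{-\ell(s-i)}\delta_s .$$
Then (10) holds, because $\ell s\ge6D$ and $\delta_s\le2^{-\ell-3}$. Since $rs\ge k^2/9$, we have $\log_2(1/\delta_s)=O(1+N/k^2)$.

These implied constants depend only on $\beta$. For fixed $k$, both instances have size polynomial in $N$, and $W\le2^{13}$.

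**Step 3: a satisfiable formula gives an efficient point with $q=1+\delta_s$.** By Lemma 4, choose $y\in[0,\frac14]^r$ with $64^{-D}G(y)=\delta_0$. Hold $y$ fixed and maximize (7) with
$$w_i=2^{-i}(\delta_0/\delta_i)^2,\qquad i=0,\dots,s.$$
By Lemma 5, the maximizer is efficient, and (9) reads $u_0^\pm\le1\pm\delta_0$. We claim that it has $u_l^\pm=1\pm\Delta_l$ for all $l$. These values make all rows (9) and (11) tight. By strict concavity, it suffices to verify the Karush–Kuhn–Tucker conditions with the internal gates fixed. We first ignore (12).

Let $\omega_l$ be the weight of the block containing $u_l^\pm$. The partial derivatives at the proposed point are $\gamma_l^\pm=\omega_l(1\pm\Delta_l)^{\beta-1}$. They satisfy
$$\gamma_l^+\ge\omega_l/2,\qquad0\le\gamma_l^--\gamma_l^+\le3\omega_l\Delta_l .$$
Define $\pi_{L+1}=0$ and
$$\pi_l=\sum_{h\ge l}2^{h-l}(\gamma_h^--\gamma_h^+)\ge0,\qquad\sigma_l=\gamma_l^+-2\pi_{l+1}.$$
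Give the row $u_l^++u_l^-\le2$ the multiplier $\sigma_l$. Give the row $u_l^-+2u_{l-1}^+\le3$ the multiplier $\pi_l$; for $l=0$, use the row $u_0^-\le1-\delta_0$ instead. All other multipliers are zero. The stationarity equations
$$\gamma_l^+=\sigma_l+2\pi_{l+1},\qquad\gamma_l^-=\sigma_l+\pi_l$$
hold by construction.

It remains to check that $\sigma_l\ge0$. If level $l$ belongs to block $i\ge1$, then $\Delta_l\ge2\delta_{i-1}$, and (10) gives
$$\sum_{h>l}\omega_h\Delta_h^2\le\tfrac43\sum_{j\ge i}w_j\delta_j^2\le\tfrac83w_i\delta_i^2\le\tfrac13w_i\delta_{i-1}\le\tfrac16\omega_l\Delta_l .$$
For $l=0$, the sum is at most $\frac43\delta_0^2\le\frac16\omega_0\Delta_0$. In either case,
$$2\pi_{l+1}\le\frac3{\Delta_l}\sum_{h>l}\omega_h\Delta_h^2\le\frac{\omega_l}2\le\gamma_l^+ .$$
This proves the claim for (b).

For (a), maximize $w_{i-1}\varphi(v_i)+w_i\varphi(v_i')$ subject only to $v_i+v_i'\le1$. The solution has
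$$v_i'/v_i=(w_i/w_{i-1})^{1/(1-\beta)}=2^{-(2\ell+1)/(1-\beta)}.$$
Since $v_i\ge\frac12$, it follows that $1-v_i=v_i'\ge\delta_s$. Also $y_a\le\frac14$. So the remaining rows (12) hold at the proposed point, which is therefore optimal.

**Step 4: an unsatisfiable formula gives $q\le1$.** Let $x$ maximize (7) over $X$. Suppose first that $w_s>0$.

If $w_0,\dots,w_s$ are all positive, Lemmas 4 and 5 reduce (9) to $u_0^\pm\le1$. Interchanging $u_l^+$ and $u_l^-$ for all $l$ then gives another maximizer.

Otherwise, let $i<s$ be the largest index with $w_i=0$. Set the variables $u_l^\pm$ of block $i$ to zero, which gives a maximizer again. Interchanging $u_l^+$ and $u_l^-$ in the blocks after $i$ gives another one.

In both cases, strict concavity forces $u_L^+=u_L^-$. By (11), $q\le1$. By the density assertion of Theorem 3, this proves $q_E\le1$ in case (b).

For (a), we must also consider $w_s=0$. Suppose that some $w_i$ with $0\le i<s$ is positive, and take the largest such $i$. We may set blocks $i+1,\dots,s$ to zero and raise $v_{i+1}$ to 1. Optimality therefore requires $v_{i+1}=1$ already. If instead $w_0=\dots=w_s=0$, then some input block has positive weight, and the same argument gives $y_a=1$ for that block. In either case (12) gives $u_L^+\le1$. Thus $q_{WE}\le1$.

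**Step 5: conclusion.** An approximation with $\varepsilon=\delta_s/2$ decides satisfiability. By Step 2, an algorithm as in (a) or (b) would do this in time $2^{cCN}$ times a polynomial in $N$, where $C$ depends only on $\beta$. Any $c<c_0/C$ contradicts ETH. □

The rows (12) account for the difference between the two exponents. Over $X_{WE}$ they are needed to rule out zero weights. They allow a gain $\varepsilon$ only if consecutive weights have ratio at least a fixed power of $\varepsilon$, and each block then amplifies by a fixed power of $1/\varepsilon$. Over $X_E$ they are unnecessary, and each block can take a square root.

### 6.3 The size of the data

We now show that the factor $W$ in Theorem 4 cannot be replaced by $\log W$ outside case (c), unless P = NP. We also show that the hypothesis $\beta<1$ is needed.

**Theorem 6** *The following problems are NP-hard for fixed $k$ and fixed rational $\beta$, even when $q$ is a single coordinate:*

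*(a) for $\beta=0$, $k\ge3$ and any fixed $0<\theta<1$, approximating $q_{WE}$ within $(1-\theta)n$;*

*(b) for $0<\beta<1$ and $k\ge2$, approximating $q_{WE}$ or $q_E$ within $2^n$;*

*(c) for $\beta=1$, $k\ge2$ and $W\le2^{13}$, deciding whether $q_{WE}>0$, and likewise for $q_E$;*

*(d) for $\beta=0$, $k\ge2$ and $W\le2^{13}$, deciding whether $q_{WE}>\frac12$.*

*Proof* (a) Use the circuit with $r=k-2$. Add a block $z_1,\dots,z_R$ with the rows
$$\sum_jz_j\le1,\qquad u_0^-+\tfrac12\,64^{-D}z_1\le1,\qquad y_a+\tfrac12z_1\le1,$$
and put $q=z_1$.

If the formula is satisfiable, choose $y\in[0,\frac14]^r$ with $G(y)=\frac12$. Lemma 5 gives an efficient point of the instance without the new block and rows, and this point satisfies (9). Adjoining $z=(1,0,\dots,0)$ gives a feasible, weakly efficient point. So $q_{WE}=1$.

Suppose that the formula is unsatisfiable, and let $x$ maximize (7). If the new block has positive weight, then $z_1\le1/R$, since otherwise a transfer from $z_1$ to a smaller $z_j$ would improve the objective. Suppose its weight is zero. If $w_0>0$, then (9) reads $u_0^-\le1$, and optimality gives $u_0^-=1$. If $w_0=0$, optimality gives $y_a=1$ for some $a$. Either way $z_1=0$. Hence $q_{WE}\le1/R$. A polynomially large $R$ satisfies $R>(1-\theta)n$.

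(b)–(d) Use the circuit with $r=k-1$. Choose $\zeta\ge0$ and $\alpha>0$ with
$$\alpha\varphi'(\zeta)\le\tfrac12,\qquad\zeta+\alpha\le\tfrac34 .$$
Add one variable $z$ to block 0, put $q=z$, and add the rows
$$z+\alpha u_0^-\le\zeta+\alpha,\qquad z+y_a\le1 .$$

If the formula is satisfiable, fix $y\in[0,\frac14]^r$ with $G(y)=\frac12$ and maximize $U_0$. By Lemma 5, the maximizer is efficient and satisfies (9). Since $z$ is as large as its rows allow,
$$q_E\ge\zeta+\tfrac12\alpha\,64^{-D}.$$

If the formula is unsatisfiable, suppose that a maximizer of (7) has $z>\zeta$. Then all $y_a<1$, so $w_0>0$. Also $u_0^-<1$, so its bound (9) is slack. Raise $u_0^-$ at unit rate and lower $z$ at rate $\alpha$. This increases $U_0$ at rate at least $1-\alpha\varphi'(\zeta)>0$, a contradiction. Thus $q_{WE}\le\zeta$.

For (b), put $H=2^{n+1}64^D$, $\zeta=(2H)^{-\lceil1/\beta\rceil}$ and $\alpha=H\zeta$. These numbers have polynomial length and satisfy the two conditions. The bounds for satisfiable and unsatisfiable formulas differ by the factor $1+2^n$. For (c), take $\zeta=0$ and $\alpha=\frac12$. For (d), take $\zeta=\frac12$ and $\alpha=\frac14$. □

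By Lemma 3, the factor in (a) is asymptotically the best possible. Part (c) is a version, for the model (1), of the hardness known for general linear data [2, 9].

## 7 Conclusions

For a fixed number of symmetric CES criteria with $0<\beta<1$ under linear resource constraints, optimization over both the weakly efficient set and the efficient set has an approximation scheme that is polynomial in the input length, the magnitude of the data and $1/\varepsilon$. Under ETH, the best exponent of $1/\varepsilon$ is $\Theta(k^2)$ for the first set and $2^{\Theta(k)}$ for the second. The first statement also covers symmetric Cobb–Douglas criteria. For these criteria and unrestricted data, the problem over the weakly efficient set has a fully polynomial scheme when $k=2$, while for $k\ge3$ it is NP-hard to improve the factor $n$ by any fixed proportion.

We have not determined the constant in the quadratic exponent or the base of the exponential one. Our algorithms also do not cover nonpolyhedral feasible sets or the efficient set of Cobb–Douglas criteria.
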